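# RNA island diagrams as closed random polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shapes an RNA secondary structure can take when the sizes $k_1,\dots,k_I$ of its islands are prescribed and all compatible island diagrams are equally likely. The maximum ladder distance is always of order $\sigma=(\sum_a k_a(k_a+2))^{1/2}$ in probability, and we determine every limit of the associated tree on this scale. Apart from a rigid case, in which the tree becomes a segment, the limiting mountain plot is given by the distance from the origin along a closed random polygon in three dimensions. We then give each island of size $k$ the weight $yk^{-\beta}$, with $\beta>3$ and no weight on stems, and obtain the phase diagram. Below a critical fugacity the structure condenses into a single stem. At the critical fugacity with $3<\beta<4$, it converges to a random tree of Hausdorff dimension $\beta-2$. In the remaining cases the limit is the Brownian tree.

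## I. INTRODUCTION

An RNA molecule is a chain of nucleotides which folds by pairing with itself. Its secondary structure records the nested base pairs and can be read as a tree with one edge for each pair. Distance in this tree is called the *ladder distance* [1]. The maximum ladder distance serves as a measure of the size of the molecule, and its growth with the chain length has been studied in several folding models [1–4].

From the combinatorial side, the large-scale shape is well understood when weights are attached to the loops, which are the vertices of the tree. The generic limit is the Brownian tree, of dimension two [5]. Heavy-tailed weights lead to the stable trees, of dimension greater than two [6], or to one giant loop [7]. Limits are also known when the vertex degrees are prescribed [8]. Random trees of dimension below two arise from different mechanisms, such as aggregation [9].

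In this paper, we prescribe data on the backbone instead. We use the island diagrams of Choi, Rim and Um [10] (see also [11]). An *island* is a maximal run of paired nucleotides, and a *bridge* is a maximal run of unpaired ones. The lengths of the bridges are forgotten. The list $\mathbf k=(k_1,\dots,k_I)$ of island sizes, with sum $2\ell$, will be called the *profile*. An *island diagram* is then a non-crossing perfect matching of the $2\ell$ nucleotides with no pair inside an island. The pairs joining two given islands are consecutive and parallel, and form a *stem*.

The matrix model of [10] gives the number of diagrams with profile $\mathbf k$ in terms of Chebyshev polynomials,
$$
m_0(\mathbf k)=\frac2\pi\int_{-1}^1\prod_{a=1}^I U_{k_a}(\xi)\,\sqrt{1-\xi^2}\,d\xi . \tag{1}
$$
We call the profile *foldable* if $m_0(\mathbf k)>0$. Our question is what a typical diagram counted by (1) looks like. Since an island runs along several stems and loops, the theorems on loop weights do not answer it.

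The answer is that each island behaves as a rigid rod of a closed, freely jointed chain in $\mathbb R^3$. The number of pairs passing over a bridge becomes the distance of the corresponding joint from the origin. The only exception occurs when the limiting chain has no room to move, and then the tree is a segment. This is Theorem 1, which needs no regularity assumption on the sizes or their order.

Ref. [10] also suggests studying the role of base pairs in a system of polydisperse chains. We do this by giving an island of size $k$ the weight $yk^{-\beta}$, with $\beta>3$, at fixed $\ell$. Theorem 2 gives the following phases, where $1/y_c=\zeta(\beta-1)+\zeta(\beta)$.

| Parameters | Ladder distances | Limit |
|---|---|---|
| $y>y_c$, or $y=y_c$ and $\beta>4$ | $\ell^{1/2}$ | Brownian tree |
| $y=y_c$, $\beta=4$ | $(\ell\log\ell)^{1/2}$ | Brownian tree |
| $y=y_c$, $3<\beta<4$ | $\ell^{1/(\beta-2)}$ | tree of dimension $\beta-2$ |
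| $y<y_c$ | $\ell$ | segment |

Several ingredients are classical. The bracket operations are those of Lascoux and Schützenberger [12]. The relation between one-dimensional paths, $SU(2)$ and distances in $\mathbb R^3$ goes back to Pitman and Biane [13]. The description of polygons by their diagonals, and its link with $SU(2)$ invariants, is developed in [14]. To our knowledge, the limit theorem for arbitrary profiles, the phase diagram and the critical trees are new.

The paper is arranged as follows. Section II treats a prescribed profile and Section III the weighted ensemble. Section IV lists some open directions, and Section V concludes. Throughout, a random quantity is *of order* $a$ if its ratio to $a$ and the inverse ratio are bounded in probability. The letters $c,C$ denote positive constants.

## II. THEORY

### A. Bracket description

Let us write "(" and ")" for the two ends of a base pair and read them as steps $+1$ and $-1$. The resulting path is the *mountain plot* $H$. We put
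$$
\sigma^2=\sum_{a}k_a(k_a+2)
$$
and draw $H$ over $[0,1]$, giving island $a$ an interval of length $k_a(k_a+2)/\sigma^2$ shared equally among its steps. The bridges then form a finite set $F_{\mathbf k}\subset[0,1]$ containing $0$ and $1$.

For a continuous function $f$, let
$$
d_f(s,t)=f(s)+f(t)-2\min_{[s,t]}f ,
$$
and let $T(f)$ be the tree obtained by identifying points at distance zero. Then $d_H$ is the ladder distance. Uniform convergence of $f$ implies Gromov–Hausdorff convergence of $T(f)$ [15], and limits of trees are meant in this sense. The Brownian tree is $T(\mathbf e)$, where $\mathbf e$ is the standard Brownian excursion.

A *block* $A$ is a run of consecutive islands, and $\sigma_A^2$ is its contribution to $\sigma^2$. A bracket word on $A$ is *admissible* if no island contains the factor "()". Each island is then a *valley*, made of some down steps followed by up steps. There are $W(A)=\prod_{a\in A}(k_a+1)$ admissible words. Island diagrams are the admissible words on the whole backbone whose path is nonnegative and ends at zero.

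We call the uniform law on admissible words the *free law*, and denote its path by $S$. The increments of $S$ over the islands are independent and uniform on $\{-k_a,-k_a+2,\dots,k_a\}$. The total increment $S_A$ therefore has variance $\sigma_A^2/3$.

When the brackets of a word are matched, the unmatched letters consist of $b$ closing brackets followed by $d-b$ opening ones. Forgetting $b$, we obtain an *open diagram* with $d=d_A$ *open ends*. Changing $b$ does not alter the matched pairs, and a factor "()" is always matched. Hence each open diagram comes from exactly $d+1$ admissible words, one of which has a nonnegative path. These words share the same function $d_S$, because $d_S(s,t)$ counts the steps in $[s,t]$ that have no partner there.

Let $m_d$ be the number of open diagrams on $A$ with $d$ open ends. Given the open diagram, $S_A$ is uniform on $\{-d,-d+2,\dots,d\}$. For $j\ge0$ with the parity of the length of $A$, it follows that
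$$
P_j:=\mathbb P(S_A=j)=\sum_{d\ge j}\frac{m_d}{W(A)}=\mathbb E\Big[\frac1{d_A+1};\,d_A\ge j\Big]. \tag{2}
$$

The sequence $P_j$ is symmetric and log-concave on its parity class, being a convolution of such sequences. Let $P_*$ be its central value, and let $J$ be the first positive index with $P_J\le P_*/2$. Summing over $|j|<J$ gives $P_*\le4/J$. Log-concavity gives $P_j\le P_*2^{-j/J}$ for $j\ge J$, so that $\sigma_A\le CJ$. It also gives $P_j\ge P_*2^{-2j/J}$ for $0\le j<J$, so that $P_*-P_j\le2P_*j/J$ for all $j\geq 0$. By (2),
$$
\mathbb E\frac1{d_A+1}\le\frac C{\sigma_A},\qquad
\mathbb E\Big[\frac1{d_A+1};\,d_A<x\Big]\le\frac{Cx}{\sigma_A^2}\quad(x\ge1). \tag{3}
$$
In particular, the variables $\sigma_A/(d_A+1)$ are uniformly integrable over all blocks.

We now cut the backbone into $r\ge3$ blocks. A diagram is determined by its $r$ open diagrams, with $d_1,\dots,d_r$ open ends, and by the heights $h_0=0,h_1,\dots,h_r=0$ at the cuts. The word on block $i$ has $b=(h_{i-1}+d_i-h_i)/2$, and the only conditions are that $b$ be an integer with $0\le b\le\min(d_i,h_{i-1})$. These are a parity condition and the triangle inequalities for $(h_{i-1},d_i,h_i)$. They force $h_1=d_1$ and $h_{r-1}=d_r$, and confine $(h_2,\dots,h_{r-2})$ to a polytope $\Delta(d)$.

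Write $\kappa(\mathbf k)=m_0(\mathbf k)/W(\mathbf k)$, and let $\mathbb E_{\mathbf k}$ refer to the uniform island diagram. An open diagram has free probability $(d+1)/W(A)$. Thus, for any function $g$ of the diagram,
$$
\kappa(\mathbf k)\,\mathbb E_{\mathbf k}[g]=\mathbb E_{\rm free}\Big[\prod_{i=1}^r\frac1{d_i+1}\sum_{h\in\Delta(d)}g\Big], \tag{4}
$$
where the sum runs over $h_i\equiv d_1+\dots+d_i \pmod 2$. For $r=3$ the sum has one term if $d_1,d_2,d_3$ form a triangle, and none otherwise.

Given $h_{i-1}$, the height $h_i$ has at most $d_i+1$ values. Hence, for $|g|\le1$, the quantity in brackets in (4) is bounded by
$$
\big[(d_1+1)(d_{r-1}+1)(d_r+1)\big]^{-1}. \tag{5}
$$
By (1), $\kappa$ does not depend on the order of the islands. Combining (3) and (5), we find that any division of the islands into three nonempty groups satisfies
$$
\kappa(\mathbf k)\le \frac{C}{\sigma_{A_1}\sigma_{A_2}\sigma_{A_3}} . \tag{6}
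$$

### B. Closed polygons

Let $F\subset[0,1]$ be a closed set containing $0$ and $1$. Let $\theta_1^2\ge\theta_2^2\ge\cdots$ be the lengths of its gaps, padded with zeros. We attach to it the open chain
$$
X_t=\frac1{\sqrt3}\,B\big(|F\cap[0,t]|\big)+\sum_{{\rm gap}\ i\,\subset[0,t]}\theta_i\,\mathbf n_i ,\qquad t\in F. \tag{7}
$$
Here $|\cdot|$ denotes Lebesgue measure, $B$ is a Brownian motion in $\mathbb R^3$, and the $\mathbf n_i$ are uniform unit vectors, all independent. Each gap is thus a rod of length $\theta_i$. The length of the chain is $\Lambda=\sum_i\theta_i$ if $|F|=0$, and $\Lambda=\infty$ otherwise. We call $F$ *flexible* if $2\theta_1<\Lambda$, and *rigid* otherwise.

Suppose that $F$ is flexible, so that it has at least four points. Choose $0=t_0<\dots<t_r=1$ in $F$ with $r\ge3$, and put $D_i=|X_{t_i}-X_{t_{i-1}}|$ and $h_i=|X_{t_i}|$.

If $|x|=h$, Archimedes' theorem shows that $h'=|x+D\mathbf n|$ has density $h'/(2hD)$ on the set where $(h,D,h')$ is a triangle. This has three consequences. First, $\mathbb E[1/D_i]<\infty$. Second, $D_i$ has a density unless $(t_{i-1},t_i)$ is a single gap. Third, given the $D_i$, the joint density of $h_2,\dots,h_r$ telescopes to
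$$
\frac{h_r}{2^{r-1}D_1\cdots D_r}\prod_{i=2}^r\mathbf 1\{(h_{i-1},D_i,h_i)\text{ is a triangle}\}. \tag{8}
$$

To close the chain, we restrict to $h_r<\varepsilon$. Then $h_{r-1}$ ranges over an interval of length at most $2h_r$, which equals $[D_r-h_r,D_r+h_r]$ once $h_r\le D_r$. For a bounded continuous function $g$ of the heights, we obtain
$$
\lim_{\varepsilon\to0}\frac6{\varepsilon^3}\,\mathbb E\big[g;\,|X_1|<\varepsilon\big]
=\mathbb E\Big[\frac{2^{3-r}}{D_1\cdots D_r}\int_{\Delta(D)}g\;dh_2\cdots dh_{r-2}\Big]. \tag{9}
$$
The convergence is dominated by $\|g\|_\infty/(D_1D_{r-1}D_r)$. For $r=3$ the integral is read as in (4), and we need degenerate triangles $(D_1,D_2,D_3)$ to have probability zero. This holds because either some $D_i$ has a density, or $F$ consists of three rods satisfying the strict triangle inequalities.

Let $Q(F)$ be the value of (9) for $g=1$. To see that $Q(F)>0$, take $r=3$. Let $\Lambda_i$ be the length of the $i$-th part and $\vartheta_i$ its longest rod. The support of $D_i$ contains every finite number between $b_i=\max(2\vartheta_i-\Lambda_i,0)$ and $\Lambda_i$. This is elementary for finitely many rods, and it is clear when there is a Brownian part. It extends to infinitely many rods because the tail of (7) is small in probability.

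Say $b_1$ is the largest of the $b_i$. If $b_1=0$, three equal small values form a strict triangle. Otherwise flexibility gives $b_1<\Lambda_2+\Lambda_3$, and the values $\min(b_1,\Lambda_i)$ form a strict triangle. In both cases $Q(F)>0$.

Dividing (9) by $Q(F)$ gives the joint laws of the distances $|X_t|$ conditioned on $X_1=0$. We denote these distances by $H_F(t)$, $t\in F$. We fill a gap $(s,t)$ of length $\theta^2$ by the valley
$$
H_F(u)=\max\Big\{H_F(s)-\frac{u-s}\theta,\ H_F(t)-\frac{t-u}\theta\Big\}. \tag{10}
$$
The next subsection shows in particular that $H_F$ has a continuous version.

### C. Flexible profiles

Consider a sequence of profiles with $\sigma\to\infty$ and $F_{\mathbf k}\to F$ in the Hausdorff metric. Let $A$ be a block whose ends tend to $s<t$ in $F$. The characteristic function of $S_A/\sigma$ satisfies
$$
\prod_{a\in A}\frac{\sin((k_a+1)q/\sigma)}{(k_a+1)\sin(q/\sigma)}
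\longrightarrow e^{-q^2|F\cap[s,t]|/6}\prod_{{\rm gap}\ i\,\subset[s,t]}\frac{\sin q\theta_i}{q\theta_i}. \tag{11}
$$
Indeed, each of the $M$ longest gaps is the limit of an island with $k_a/\sigma\to\theta_i$. Every other island has $k_a/\sigma\le\theta_{M+1}+o(1)$, and the logarithm of its factor is
$$
-\frac{q^2k_a(k_a+2)}{6\sigma^2}\big(1+O(q^2k_a^2/\sigma^2)\big).
$$
Letting $M\to\infty$ gives (11).

The right side of (11) describes one coordinate of $X_t-X_s$. By isotropy, this coordinate has the law of $V|X_t-X_s|$, where $V$ is independent and uniform on $[-1,1]$. On the other hand, $d_A/\sigma$ is tight, since $\mathbb E[d_A(d_A+2)]=\sigma_A^2$. If it tends to $D$ along a subsequence, then $S_A/\sigma$ tends to $VD$. The law of $VD$ determines that of $D\ge0$, since its density at $x>0$ is $\mathbb E[1/(2D);D>x]$. Therefore
$$
d_A/\sigma\longrightarrow|X_t-X_s|\quad\text{in law.} \tag{12}
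$$

The free path also satisfies $\mathbb E|S(u)-S(v)|^4\le C\sigma^4|u-v|^2$. Indeed, the whole islands between $u$ and $v$ give independent centered terms bounded by $k_a$, and a partial island gives at most $\sigma|u-v|^{1/2}$. By Kolmogorov's criterion and (11), $S/\sigma$ converges in law in $C[0,1]$. Its limit $S_F$ is the first coordinate of $X$, with the gaps filled as in (10).

Now let $F$ be flexible, and cut the backbone at bridges tending to $t_1,\dots,t_{r-1}$. Multiply (4) by $\sigma^3$, with $g$ a bounded continuous function of $h/\sigma$. The inner sum is a Riemann sum of mesh $2/\sigma$ in $r-3$ variables. By (12), the rescaled bracket in (4) converges in law to the bracket in (9). It is uniformly integrable by (3) and (5), because the blocks are independent. Hence $\sigma^3\kappa(\mathbf k)\to Q(F)$, and the rescaled heights at the cuts converge to the $H_F(t_i)$.

For tightness we take $r=3$. We have just seen that the three open diagrams have a uniformly integrable density with respect to their free law. Within a block,
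$$
|H(u)-H(v)|\le d_H(u,v)=d_S(u,v).
$$
The tightness of $S/\sigma$ thus passes to $H/\sigma$. Every limit satisfies (10), so $H/\sigma\to H_F$ in law.

Uniformly integrable densities preserve absolute continuity in the limit. We therefore record two further facts for later use.

**(a)** On each part of a division of $[0,1]$ at two interior points of $F$, the law of $d_{H_F}$ is absolutely continuous with respect to that of $d_{S_F}$.

**(b)** For $s<t$ in $F$, the variable $d_{S_F}(s,t)$ has the law of $|X_t-X_s|$.

### D. Rigid profiles

It remains to treat foldable profiles with a rigid limit $F$, so that $|F|=0$ and $\theta_1\ge\sum_{i\ge2}\theta_i$. Here the polygon cannot be used, and we need a reflection argument.

A cyclic rotation of the islands is a bijection on diagrams which preserves the tree. We may therefore put the largest island last. Its size $K$ satisfies $K/\sigma\to\theta_1>0$, and it spans a segment of length $K$ in the tree. Let $A$ be the block of all the other islands. The diagram is a uniform choice among the $m_K$ nonnegative admissible paths on $A$ that end at $K$. The distance of any point from the segment is at most the largest descent of this path,
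$$
\Gamma=\max_{u\le v\ {\rm in}\ A}\big(H(u)-H(v)\big).
$$
We will show that $\Gamma/\sigma\to0$ in probability.

Suppose that the path reaches a level $n\ge1$ and later the level $n-j$. The suffix following the first visit to $n$ then has at least $j$ unmatched closing brackets. Turn the last $j$ of them into opening brackets. This raises the path and moves its end to $K+2j$. It creates no factor "()", because a closing bracket immediately after a turned one is also turned. The map is injective: the first visit to $n$ is unchanged, and the turned letters are the first $j$ unmatched opening brackets of the new suffix. The event considered thus has probability at most $m_{K+2j}/m_K$.

If $\Gamma\ge2j$, this event occurs for some multiple $n$ of $j$. We may take $n\le K+2j$, since the path ends at $K$. Put $x=\lceil\varepsilon\sigma\rceil$ and $\rho=P_{K+2}/P_K$. By (2), $\sum_{d\ge K}m_d=m_K/(1-\rho)$. Choosing $j\in[x,2x)$ to minimize $m_{K+2j}$, we get
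$$
\mathbb P_{\mathbf k}(\Gamma\ge4x)\le\Big(\frac Kx+2\Big)\frac1{x(1-\rho)} . \tag{13}
$$
It therefore suffices to prove that $\sigma(1-\rho)\to\infty$.

Assume instead that $\rho\ge1-C/\sigma$ along a subsequence. Log-concavity gives $P_{j+2}\ge\rho P_j$ for $0\le j\le K$, and Chebyshev's inequality gives $P_*\ge c/\sigma$. Hence $P_j\ge c/\sigma$ in this range, and $\mathbb P(S_A\ge K-\eta\sigma)\ge c\eta$ for each small $\eta>0$. By the computation (11), $S_A/\sigma$ tends to $\sum_{i\ge2}\theta_iV_i$, with $V_i$ independent and uniform on $[-1,1]$. Thus
$$
\mathbb P\Big(\sum_{i\ge2}\theta_iV_i\ge\theta_1-\eta\Big)\ge c\eta .
$$
If $\theta_3>0$, rigidity makes the left side $O(\eta^2)$. If $\theta_3=0$ and $\theta_2<\theta_1$, it vanishes for small $\eta$. Both cases are contradictory.

In the last case $\theta_2=\theta_1$ and $\theta_3=0$. Write $S_A=S'+S''$, where $S'$ is the increment over the second largest island, of size $K'\le K$. The remainder $S''$ is symmetric, and $S''/\sigma\to0$ in probability. We have
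$$
(K'+1)P_j=\mathbb P(|j-S''|\le K').
$$
This is at most $1/2$ for $j=K+2$, and tends to $1$ for $j=K-\eta\sigma+O(1)$. But the ratio of these two values is at least $\rho^{\eta\sigma/2+O(1)}$, which tends to a limit inferior above $1/2$ when $\eta$ is small. This contradiction completes the proof of the following result.

**Theorem 1.** *Consider uniform island diagrams with foldable profiles such that $\sigma\to\infty$ and $F_{\mathbf k}\to F$.*

1. *If $F$ is flexible, then $\sigma^3\kappa(\mathbf k)\to Q(F)\in(0,\infty)$ and $H/\sigma\to H_F$ in law in $C[0,1]$. In particular, $T(H)/\sigma\to T(H_F)$. Here foldability need not be assumed, since it holds eventually.*
2. *If $F$ is rigid, then $T(H)/\sigma$ converges in probability to a segment of length $\theta_1$.*

The closed sets $F$ form a compact space, so every sequence with $\sigma\to\infty$ has a subsequence to which the theorem applies. If $F=[0,1]$, then $\sqrt3H_F$ is the modulus of a three-dimensional Brownian bridge, which is distributed as $\mathbf e$ [16]. For any other $F$, the limit has diameter at least $\theta_1>0$, whereas the Brownian tree has arbitrarily small diameter with positive probability. Finally, only finitely many profiles have $\sigma$ below a given bound. We arrive at the following consequence.

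**Corollary.** *Uniformly over all foldable profiles, the maximum ladder distance of a uniform island diagram is of order $\sigma$. As $\sigma\to\infty$, the tree $T(H)/\sigma$ converges in law to $T(\mathbf e)/\sqrt3$ if and only if $\max_ak_a/\sigma\to0$.*

## III. APPLICATION

Let us now allow the profile to fluctuate. We fix $\beta>3$ and $y>0$, and give each island diagram with $\ell$ base pairs the weight
$$
\prod_a w_{k_a},\qquad w_k=y\,k^{-\beta}. \tag{14}
$$
Given its profile, the diagram is uniform. The profile itself has weight $\kappa(\mathbf k)\prod_a(k_a+1)w_{k_a}$, and $\sum_k(k+1)w_k=y/y_c$.

For $y\le y_c$, put $p_k=(k+1)w_k$. For $y>y_c$, put $p_k=(k+1)w_kz^k$, with $z<1$ chosen so that $\sum_kp_k=1$. When $y\ge y_c$, the law $p$ has a finite mean $\bar k$. Let $\mathbb P$ then describe independent islands with law $p$. Let $\mathbb P_\ell$ describe this sequence conditioned on a partial sum being $2\ell$, and stopped there. The conditioning event has probability tending to $1/\bar k$ by the renewal theorem, so unlikely events remain unlikely. The profile in the ensemble (14) has density $\kappa/\mathbb E_\ell[\kappa]$ with respect to $\mathbb P_\ell$.

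We need two estimates. Let $k_{(1)}\ge k_{(2)}\ge\cdots$ be the ordered sizes, and put $R=2\ell-k_{(1)}-k_{(2)}$. If $R>\ell/2$, deal the islands in decreasing order into three groups in turn. Each group receives at least $R/3$ nucleotides, and (6) gives
$$
\kappa(\mathbf k)\le C\ell^{-3/2}. \tag{15}
$$
If $R\le\ell/2$, foldability requires $k_{(1)}\le\ell$, and hence $k_{(2)}\ge\ell/2$. Then $\kappa\le C\ell^{-2}$, by (6) or directly when $I=2$. Thus (15) holds for every profile.

For the second estimate, let $R\le \ell/2$. Fix the $n$ islands other than the two largest, and let $m_d$ count their open diagrams. The two largest have a fixed sum, and must differ by at most $d$. Summed over their sizes, the number of diagrams is therefore at most $\sum_d(d+1)m_d=\prod_{a\le n}(k_a+1)$. They have at most $(n+2)^2$ positions. For $y\le y_c$, the diagrams with $M\le R\le\ell/2$ thus have total weight at most
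$$
C\ell^{-2\beta}\sum_{n\ge0}(n+2)^2\sum_{M\le k_1+\dots+k_n\le\ell/2}p_{k_1}\cdots p_{k_n}. \tag{16}
$$

**Condensed phase.** Let $q=y/y_c<1$. The diagram with two islands of size $\ell$ already has weight $y^2\ell^{-2\beta}$. Since $\sum_n(n+2)^2q^n<\infty$, the ratio of (16) to this weight tends to zero as $M\to\infty$, uniformly in $\ell$.

If $R>\ell/2$ and there are $I$ islands, the three largest have size at least $\ell/(2I)$. By (6), $\kappa\le C/(k_{(1)}k_{(2)}k_{(3)})$. We sum over their positions, over the other islands, and over their sizes with a given sum. The total weight of these diagrams is at most
$$
C\sum_{I\ge3}I^3q^{I-3}\,\ell^2\Big(\frac{\ell}{2I}\Big)^{-3\beta}=o(\ell^{-2\beta}).
$$
Therefore $R$ is bounded in probability. All but at most $R$ base pairs join the two largest islands, and so belong to one stem.

**Brownian phase.** If $y>y_c$, or if $y=y_c$ and $\beta>4$, then $p$ has finite variance. Under $\mathbb P_\ell$, in probability,
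$$
\frac{\sigma^2}\ell\to v:=\frac2{\bar k}\sum_kk(k+2)p_k,\qquad \frac{k_{(1)}}\sigma\to0 .
$$
By Theorem 1, $\ell^{3/2}\kappa$ tends in probability to a positive constant, and by (15) it is bounded. The density of the profile therefore tends to $1$ in $L^1$, and the Corollary applies.

If $y=y_c$ and $\beta=4$, then $p_k\sim y_ck^{-3}$. The weak law of large numbers with truncation gives $\sigma^2/(\ell\log\ell)\to y_c/\bar k$, while $k_{(1)}/\sqrt\ell$ is bounded in probability. The same argument works once $(\ell\log\ell)^{3/2}\kappa$ is shown to be uniformly integrable.

For this, take the first three groups of $\lfloor\ell/(3\bar k)\rfloor$ islands. They all lie in the profile except with probability $O(\ell^{-1/2})$, since $p$ has a moment of order $3/2$. In each group, $\sum k_a^2\mathbf 1\{k_a\le\ell^{1/4}\}$ has mean at least $c\ell\log\ell$ and variance $O(\ell^{3/2})$. Hence (6) gives $\kappa\le C(\ell\log\ell)^{-3/2}$ outside an event of probability $O(\ell^{-1/2})$. On that event (15) suffices.

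**Stable phase.** Let $y=y_c$ and $\alpha=\beta-2\in(1,2)$, so that $p_k\sim y_ck^{-1-\alpha}$. Under $\mathbb P_\ell$, the points $(a/I,\,k_a/\ell^{1/\alpha})$ converge to a Poisson process $\{(t_i,x_i)\}$ on $[0,1]\times(0,\infty)$ with intensity
$$
(2y_c/\bar k)\,x^{-1-\alpha}\,dt\,dx. \tag{17}
$$
Jointly, the partial sums of $k_a(k_a+2)/\ell^{2/\alpha}$ converge to $\sum_{t_i\le t}x_i^2$.

Without the conditioning, these are the classical limit theorems for heavy-tailed sums. The conditioning has no effect on them. Indeed, by the renewal theorem its density on the first $(1-\eta)2\ell/\bar k$ islands tends to $1$ in probability. The contribution of the remaining $O(\eta\ell)$ islands vanishes in probability as $\eta\to0$.

Put $\Sigma^2=\sum_ix_i^2$ and $\tau(t)=\Sigma^{-2}\sum_{t_i\le t}x_i^2$, and let $F$ be the closed range of $\tau$. Then $(\sigma/\ell^{1/\alpha},F_{\mathbf k})\to(\Sigma,F)$ in law. The set $F$ is flexible, because $\sum_ix_i=\infty$. By Theorem 1 and Skorokhod's representation, for every bounded continuous $g$,
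$$
\ell^{3/\alpha}\kappa(\mathbf k)\,\mathbb E_{\mathbf k}\big[g(H/\ell^{1/\alpha})\big]\longrightarrow\Sigma^{-3}Q(F)\,\mathbb E\big[g(\Sigma H_F)\mid\Sigma,F\big] \tag{18}
$$
in law.

To take expectations, we show that $\ell^{3/\alpha}\kappa$ is uniformly integrable. By (16), the event $R\le\ell/2$ contributes $O(\ell^{3/\alpha-1-2\alpha})=o(1)$ to its mean. On the complement we use $\kappa\le Ck_{(3)}^{-3}$.

Cut the independent sequence into runs at the islands larger than $x\ge1$. If $R>\ell/2$ and $k_{(3)}\le x$, one of the first three runs contains more than $\ell/6$ nucleotides. The number $L$ of nucleotides in a run has mean at most $\bar k/\mathbb P(k>x)\le C_1x^\alpha$. Markov's inequality, applied repeatedly along the run, gives $\mathbb P(L>j(2C_1x^\alpha+x))\le2^{-j}$. Hence
$$
\mathbb P_\ell\big(R>\ell/2,\ k_{(3)}\le x\big)\le Ce^{-c\ell/x^\alpha}.
$$
All moments of $\mathbf 1\{R>\ell/2\}\,\ell^{1/\alpha}/k_{(3)}$ are therefore bounded, as required.

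It follows that $T(H)/\ell^{1/\alpha}$ converges in law to
$$
\mathcal T_\alpha:=T(\Sigma H_F),\qquad\text{with the law (17) biased by }\Sigma^{-3}Q(F).
$$
This tree has a direct description. The open chain
$$
Y_t=\Sigma X_{\tau(t)}=\sum_{t_i\le t}x_i\mathbf n_i
$$
is an isotropic $\alpha$-stable process in $\mathbb R^3$. By (9), the bias is exactly the effect of conditioning on $|Y_1|<\varepsilon$ as $\varepsilon\to0$. The limit may be taken under the Poisson expectation, because (8) bounds the conditional density of $Y_1$ by the integrable variable $1/(8\pi x_{(1)}x_{(2)}x_{(3)})$. Thus $\mathcal T_\alpha$ is coded by the modulus of the stable bridge, with each jump replaced by a valley whose total variation is the Euclidean length of the jump.

Let us compute its dimension. By fact (a), it suffices to treat the parts of the free tree $T(\Sigma S_F)$ coded by fixed intervals of time $t$, under the unbiased Poisson law. Up to countably many segments, which come from the gaps, this tree is $[0,1]$ with the pseudo-distance
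$$
\delta(s,t)=Z_s+Z_t-\inf_{s<u\le t}\big(Z_{u-}+Z_u-|Y_u-Y_{u-}|\big),\qquad s<t,
$$
where $Z$ is the first coordinate of $Y$.

By fact (b), $\delta(s,t)$ has the law of $|t-s|^{1/\alpha}|Y_1|$. Since $Y_1$ has a bounded density, $\mathbb E\iint\delta(s,t)^{-\gamma}\,ds\,dt<\infty$ for every $\gamma<\alpha$. A metric space carrying a nonzero measure of finite $\gamma$-energy has dimension at least $\gamma$ [17]. Each part therefore has dimension at least $\alpha$.

Conversely, put $u_0=0$ and $u_{j+1}=\inf\{t>u_j:\delta(u_j,t)>\varepsilon\}$, with $Y$ extended to all positive times. By the strong Markov property and scaling, the increments $u_{j+1}-u_j$ are independent copies of $\varepsilon^\alpha$ times a fixed positive variable. Hence $[0,1]$ is covered by sets $[u_j,u_{j+1})$ of diameter at most $2\varepsilon$, whose expected number is $O(\varepsilon^{-\alpha})$. By Fatou's lemma, its $\alpha$-dimensional Hausdorff measure is finite. The segments have dimension $1<\alpha$, so $\dim\mathcal T_\alpha=\alpha$.

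Finally, let us count stems, which are the main observable of [10]. Let $N$ be the number of stems passing over the bridge after island $\lfloor I/2\rfloor$. Cut the backbone there and after island $\lfloor3I/4\rfloor$, and let $\nu_i$ be the number of islands of block $i$ that carry an open end. The $N$ stems are nested, and successive ones differ in at least one of their two islands. Hence
$$
\nu_1\le N\le\nu_1+\nu_2+\nu_3 .
$$

By (4), the profile and its three open diagrams have a density with respect to $\mathbb P_\ell$ combined with the free law. By the preceding arguments, this density converges in law to a variable of mean one, so it is uniformly integrable. We may therefore estimate the $\nu_i$ under the latter law.

An island carries an unmatched closing bracket exactly when the path of its block reaches a new minimum in it. Unmatched opening brackets are the mirror image, and the islands are exchangeable. It is thus enough to show that, under $\mathbb P$, the number of islands among the first $n$ that contain a new minimum is of order $n^{1-1/\alpha}$.

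Let $S_n$ be the position after $n$ islands, and $G_n$ its height above the past minimum of the path. Given the open diagram, $G_n$ is uniform on $\{0,\dots,d\}$. Hence (2) gives
$$
\mathbb P(G_n=j)=\mathbb P(S_n\in\{j,j+1\}).
$$
The steps of $S_n$ are symmetric and aperiodic, with $\mathbb P(S_1=j)\sim c|j|^{-1-\alpha}$. By Gnedenko's local limit theorem [18], $\mathbb P(G_n=j)\le Cn^{-1/\alpha}$ for all $j$, and $\mathbb P(G_n=0)\sim cn^{-1/\alpha}$.

A new minimum in the next island requires $G_n<k_{n+1}$, which has probability at most $C\bar k\,n^{-1/\alpha}$. Summing gives the upper bound.

For the lower bound, the times with $G_n=0$ form a renewal process with renewal probabilities asymptotic to $cn^{-1/\alpha}$. By the Darling–Kac theorem [19], their number up to $n$, divided by $n^{1-1/\alpha}$, tends in law to a positive Mittag-Leffler variable. After each such time, independently, the next island starts with a down step with a fixed probability of at least $1/2$. Each such step is a new minimum, which gives the lower bound. We have now proved the following.

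**Theorem 2.** *Fix $\beta>3$ and $y>0$, and let $\ell\to\infty$ in the ensemble (14).*

1. *If $y>y_c$, or if $y=y_c$ and $\beta>4$, then $T(H)/\sqrt{v\ell/3}\to T(\mathbf e)$ in law. If $y=y_c$ and $\beta=4$, the same holds with $v$ replaced by $(y_c/\bar k)\log\ell$.*
2. *If $y=y_c$ and $\alpha=\beta-2\in(1,2)$, then $T(H)/\ell^{1/\alpha}\to\mathcal T_\alpha$ in law, and $\mathcal T_\alpha$ has Hausdorff dimension $\alpha$ almost surely. The number of stems over the middle bridge is of order $\ell^{1-1/\alpha}$.*
3. *If $y<y_c$, then the number of base pairs outside the longest stem is bounded in probability. In particular, $T(H)/\ell$ tends in probability to a segment of length one.*

## IV. POSSIBLE EXTENSIONS

We mention three questions that the above proofs do not settle.

The first concerns the stem fugacity $e^\mu$ of [10], which we have set to one. For $\mu\ne0$, the weight of gluing two blocks depends on how their open ends are distributed among the islands, and (4) no longer holds. It would be interesting to know whether $\mathcal T_\alpha$ survives on a shifted critical line.

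The second is the range $2<\beta\le3$, where the critical law $p$ has infinite mean. Theorem 1 still applies to each profile, but our analysis of the random profile used the renewal theorem with finite mean.

The third concerns the single-stack diagram of [10], in which each stem has length one. Theorem 2 shows that, in the stable phase, the middle bridge of this diagram has height of order $\ell^{1-1/\alpha}$. This is much smaller than the ladder scale $\ell^{1/\alpha}$. We expect a different limiting tree on the smaller scale, but have not constructed it.

## V. CONCLUSION

We studied the geometry of uniform island diagrams with prescribed island sizes. Their size is of order $(\sum_ak_a(k_a+2))^{1/2}$, and every limit on this scale is either a segment or a tree coded by a closed random polygon in three dimensions. With island weights $yk^{-\beta}$, $\beta>3$, the Brownian phase is separated by a critical line from a phase in which two islands form one giant stem. On the part $3<\beta<4$ of this line, the limits are random trees which realize every dimension strictly between one and two.
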